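# Local Optima in Batch-Mode Active Learning via Error Bound Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Zhang and Han select a batch of $b$ examples by relaxing a selection matrix to a nonnegative matrix with orthonormal columns and searching for a local optimum. We ask how much such a local optimum is worth. When the validation set is the pool, as in their experiments, we prove that it attains at least a $1/(b+5\sqrt b+2)$ fraction of the optimal reduction of the error bound. The only requirement is that it remain locally optimal when unused examples change sign, and this cannot be dropped. The guarantee does not depend on the pool size, the dimension, the regularization parameter or the conditioning, and the leading term $b$ is sharp. If the columns are optimized one at a time, the worst-case gap grows to $\Theta(b^{3/2})$. We also show that, on pools of size $n$, the worst-case integrality gap lies between $\lfloor n/b\rfloor$ and $n/b+2$.

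## 1 INTRODUCTION

When labels are expensive, a learner should decide which examples to label. In batch-mode active learning this decision is a combinatorial problem, because the examples in a batch carry overlapping information. It is commonly handled by greedy selection, by convex relaxation, or by descent on a nonconvex relaxation.

The method of Gu, Zhang and Han [8] belongs to the third family. From an error bound for logistic regression, they derive a weighted form of transductive experimental design [16]. They encode a batch by a matrix $S$, relax its constraints to $S\ge0$ and $S^\top S=I$, compute a local optimum, and discretize it. They leave the gap between local and global optima open.

There is reason to expect this gap to be large. Nearly parallel examples can be useless separately and informative together. For this reason, the familiar guarantees for greedy selection deteriorate with a condition number. We ask whether local optimality in the relaxation gives a guarantee *that depends on the batch size alone*.

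Apart from an obstruction caused by the signs of unused examples, it does, and the worst-case gap is $(1+o(1))b$. The proof perturbs all the columns together, in a random direction correlated through the optimal reconstruction matrix. Joint perturbations are necessary, since solutions that no single column can improve may be worse by a further factor of order $\sqrt b$. The same results give sharp guarantees for the distributed Karhunen–Loève transform [6] with one measurement per terminal.

Section 2 proves the gap bounds and gives matching examples. Section 3 treats initialization and discretization. Section 4 discusses earlier work, and Section 5 concludes.

## 2 SECOND-ORDER ANALYSIS OF THE RELAXATION

We first restate the criterion, and then derive one inequality from which the main bounds follow.

### 2.1 NOTATION

The pool is $X=[x_1,\dots,x_n]$ with $\|x_i\|\le1$. The batch size is $b\le n$, and $\lambda>0$. Put $K=X^\top X$ and $Q=\lambda I+K$. The eigenvalues of $K$ are $\kappa_1\ge\dots\ge\kappa_n$, with orthonormal eigenvectors $u_k$. Define
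$$\varphi(t)=\frac{t^2}{\lambda+t},\qquad \Phi_r=\sum_{k\le r}\varphi(\kappa_k),\qquad a_k=\frac{\kappa_k}{\lambda+\kappa_k}.$$
The function $\varphi$ is increasing and 1-Lipschitz on $[0,\infty)$.

We write $\langle M,N\rangle_Q=\operatorname{tr}(M^\top QN)$, with norm $\|\cdot\|_Q$. An unmarked matrix norm is spectral, and $\circ$ is the entrywise product.

### 2.2 THE RELAXED CRITERION

In the experiments of [8], the validation set is the unlabeled pool, and both are weighted by the current classifier. Absorbing these weights into $X$, the problem is to minimize
$$f(S)=\operatorname{tr}\big(X^\top(\lambda I+XSS^\top X^\top)^{-1}X\big)$$
over $\mathcal S_2=\{S\in\mathbb R^{n\times b}:S\ge0,\ S^\top S=I\}$. Batches correspond to the subset $\mathcal S_1$ of zero-one matrices. By the Woodbury identity, $\lambda f(S)=\operatorname{tr}K-G(S)$, where
$$G(S)=\operatorname{tr}\big((S^\top QS)^{-1}S^\top K^2S\big).$$
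Thus $G/\lambda$ is the reduction of the error bound, and we measure all gaps in $G$.

This formula defines $G$ for every matrix of full column rank. It depends only on the column span and is monotone in that span. Ky Fan's maximum principle gives $G(S)\le\Phi_b$ for any such matrix with $b$ columns. It therefore suffices to compare local optima with $\Phi_b$.

The set $\mathcal S_2$ is described in [8] as a matching polytope, but it is not convex when $n\ge2$. Its members have columns $s_1,\dots,s_b$ with disjoint supports, which we call *groups*. An example in no group is *unused*.

Unused examples cause a simple obstruction. For the one-dimensional pool $(\varepsilon,-1)$ with $b=1$, the vector $(1,0)^\top$ is a strict local optimum. Its value tends to zero with $\varepsilon$, while the global value does not. Yet negating an example changes the value of no batch.

We therefore call a local optimum *sign-stable* if it remains a local optimum when any subset of the unused examples is negated. Every local optimum that uses all the examples is sign-stable.

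For a given $S$, write $G=G(S)$ and
$$A=S^\top QS,\quad \Gamma=A^{-1}S^\top K,\quad H=S\Gamma,\quad R=K-KH,\quad E=K-QH.$$
Then $0\preceq R\preceq K$ and $G=\operatorname{tr}(KH)=\|H\|_Q^2$. For $F(M)=2\operatorname{tr}(KM)-\|M\|_Q^2$, we have
$$G(S)=\max_{\Gamma'}F(S\Gamma'),\qquad F(H+J)=G+2\operatorname{tr}(E^\top J)-\|J\|_Q^2.\tag{1}$$
Suppose that $t=0$ is a local maximum of $G(S+t\Delta)$. It is then a local maximum of $F((S+t\Delta)(\Gamma+tN))$ for every $N$. Taking the coefficient of $t^2$ gives
$$2\operatorname{tr}(E^\top\Delta N)\le\|\Delta\Gamma+SN\|_Q^2.\tag{2}$$

### 2.3 GAP BOUNDS FOR LOCAL OPTIMA

The next lemma contains the main argument.

**Lemma 1.** *Let $S\in\mathcal S_2$, and let $T_1,\dots,T_b$ be disjoint sets containing its respective groups. Suppose that $S$ locally maximizes $G$ among real matrices whose $j$-th column is supported on $T_j$. Let $Z$ be the complement of $\bigcup_jT_j$, and put $\nu=\|K_{ZZ}\|$, with $\nu=0$ if $Z$ is empty. Then for every $r\le n$,*
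$$\Phi_r\le\sqrt{rG\Phi_r}+\sqrt{rG\Phi_1}+G+r\nu.\tag{3}$$
*In particular, $\Phi_1\le6G+2\nu$.*

*Proof.* Let $\Pi_j$ and $\Pi_Z$ be the coordinate projections onto $T_j$ and $Z$. Let $\gamma_j^\top$ be the $j$-th row of $\Gamma$, and put $\theta_j=\gamma_j/\|\gamma_j\|$.

If $\gamma_j=0$, apply (2) with $\Delta$ confined to column $j$. The right side does not depend on $\Delta$, so $\Pi_jE=0$. For such $j$, we set $\theta_j=0$ and take column $j$ of the perturbation below to be zero.

Let $\xi\sim\mathcal N(0,I_n)$. For $k\le r$ and $c>0$, choose
$$\Delta e_j=a_k\frac{\gamma_j^\top\xi}{\|\gamma_j\|^2}\,\Pi_ju_k,\qquad N=c\,\Gamma\xi u_k^\top.$$
Then
$$SN=cH\xi u_k^\top,\qquad \Delta\Gamma=a_k\sum_j(\theta_j^\top\xi)\,\Pi_ju_k\theta_j^\top,\qquad \Delta N=ca_k\sum_j(\theta_j^\top\xi)^2\,\Pi_ju_ku_k^\top.$$

We need two auxiliary objects. Let $\Theta$ have the entry $(\theta_j^\top\theta_l)^2$ throughout $T_j\times T_l$, and zeros elsewhere. It is positive semidefinite, with diagonal entries at most one. Let $\mathcal P(M)=\sum_j\Pi_jM\theta_j\theta_j^\top$. This map projects each row of $M$, so it does not increase the Frobenius norm.

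Taking expectations in (2) gives
$$2ca_k\Big(u_k^\top(I-\Pi_Z)Eu_k-\langle\mathcal P(u_ku_k^\top),H\rangle_Q\Big)\le a_k^2\,u_k^\top(Q\circ\Theta)u_k+c^2G.\tag{4}$$
We sum (4) over $k\le r$ and estimate four terms.

First, the numbers $\kappa_ku_k^\top Hu_k=\kappa_k^2u_k^\top SA^{-1}S^\top u_k$ are nonnegative, and their sum over all $k\le n$ is $G$. Hence
$$\sum_{k\le r}a_ku_k^\top Eu_k=\Phi_r-\sum_{k\le r}\kappa_ku_k^\top Hu_k\ge\Phi_r-G.\tag{5}$$

Second, $\Pi_ZH=0$ implies $\Pi_ZE=\Pi_ZR$. Also, $\kappa_ku_ku_k^\top\preceq K$ implies $\kappa_k\|\Pi_Zu_k\|^2\le\nu$. The Cauchy–Schwarz inequality for $R$, together with $R\preceq K$, gives
$$|u_k^\top\Pi_ZEu_k|\le\sqrt\nu\,\|\Pi_Zu_k\|\sqrt{\kappa_k}\le\nu.$$

Third, let $M=\sum_{k\le r}a_ku_ku_k^\top$. Then
$$\langle\mathcal P(M),H\rangle_Q\le\sqrt{\lambda+\kappa_1}\,\|M\|_F\sqrt G\le\sqrt{rG\Phi_1}.$$

Fourth, let $P_m=\sum_{k\le m}u_ku_k^\top$. The Schur product theorem gives $0\preceq P_m\circ\Theta\preceq I$, and this matrix has trace at most $m$. Therefore
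$$\sum_{k\le m}u_k^\top(Q\circ\Theta)u_k=\operatorname{tr}\big(Q(P_m\circ\Theta)\big)\le\sum_{k\le m}(\lambda+\kappa_k).$$
Since $a_k^2$ is nonincreasing, summation by parts yields
$$\sum_{k\le r}a_k^2u_k^\top(Q\circ\Theta)u_k\le\sum_{k\le r}a_k^2(\lambda+\kappa_k)=\Phi_r.$$

Combining these estimates and using $a_k\le1$, we obtain
$$2c\big(\Phi_r-G-r\nu-\sqrt{rG\Phi_1}\big)\le\Phi_r+c^2rG.$$
Divide by $2c$ and take the infimum over $c>0$ to get (3). For $r=1$, (3) reads $(\sqrt{\Phi_1}-\sqrt G)^2\le2G+\nu$, which gives the last claim. □

**Theorem 1.** *For every pool and every $\lambda>0$, every sign-stable local optimum $S\in\mathcal S_2$ satisfies*
$$\max_{\mathcal S_2}G\le\Phi_b\le(b+5\sqrt b+2)\,G(S).$$

*Proof.* Let the $T_j$ be the groups, with all unused examples added to $T_1$. Consider a small perturbation supported on these sets. After normalizing its columns and negating the unused examples that received negative weights, it lies in $\mathcal S_2$ and has the same value. There are finitely many sign patterns, so sign-stability gives the hypothesis of Lemma 1 with $\nu=0$.

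Thus $\Phi_1\le6G$, and (3) with $r=b$ gives
$$\Phi_b\le\tfrac12(bG+\Phi_b)+\sqrt{6b}\,G+G.$$
Rearranging proves the theorem. □

**Remark 1:** Only the second-order condition (2) was used. One may therefore partition the whole pool arbitrarily and optimize signed weights over a product of spheres. Every second-order stationary point obeys the bound. Negating the examples with negative weights then gives a member of $\mathcal S_2$.

Some pools, such as those defined by a Gaussian kernel, have positive inner products. For them we obtain a guarantee without sign-stability.

**Theorem 2.** *If all entries of $K$ are positive, every local optimum $S\in\mathcal S_2$ satisfies*
$$\Phi_b\le\big(8b+(4b^2n/\lambda)^{1/3}\big)G(S).$$

*Proof.* Apply Lemma 1 with the $T_j$ equal to the groups. We bound $\nu$ when $Z$ is nonempty.

An unused example may enter any column with positive weight, so (1) gives $\Pi_ZE\Gamma^\top\le0$ entrywise. Multiply on the right by the nonnegative matrix $A$. With $B=S^\top K^2S$, this gives
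$$\Pi_ZK^2S\le\Pi_ZKSA^{-1}B.$$
Let $z\ge0$ be a Perron vector of $K_{ZZ}$, extended by zeros, and put $v=S^\top Kz>0$. Since $Kz\ge\nu z$ entrywise, we get $\nu v^\top\le v^\top A^{-1}B$. Multiplying by $v$, and writing $\tau=\|S^\top KS\|$,
$$\nu\le\|A^{-1}B\|\le\|A^{-1/2}\|\,\|A^{-1/2}BA^{-1/2}\|\,\|A^{1/2}\|\le G\sqrt{1+\tau/\lambda}.$$
As $B\succeq(S^\top KS)^2$, we have $\varphi(\tau)\le G$, so $\tau\le G+\sqrt{\lambda G}$. Hence $\nu\le G(1+\sqrt{G/\lambda})$.

Put $\rho=\Phi_b/G$. Using $\Phi_b\le b(6G+2\nu)$ and $\Phi_b\le\operatorname{tr}K\le n$, we find
$$\rho\le8b+2b\sqrt{n/(\lambda\rho)}.$$
If $\rho\ge(4b^2n/\lambda)^{1/3}$, the last term is at most $(4b^2n/\lambda)^{1/3}$. Otherwise the claim is immediate. □

Call $S\in\mathcal S_2$ *columnwise optimal* if it uses every example and no column can be improved by replacing it with another real vector supported on its group. These are fixed points of alternating maximization.

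**Theorem 3.** *Every columnwise optimal $S$ satisfies $\Phi_b\le b(4\sqrt b+18)\,G(S)$.*

*Proof.* Let the $T_j$ be the groups, and put $\tau=\max_j\|K_{T_jT_j}\|$. Replacing a column by a top eigenvector of its block shows that $\varphi(\tau)\le G$.

Put $m_j=\|\gamma_j\|^2/(A^{-1})_{jj}$. Since $A\succeq e_je_j^\top/(A^{-1})_{jj}$ and $G=\operatorname{tr}(\Gamma^\top A\Gamma)$, we have $m_j\le G$. Also $1/(A^{-1})_{jj}\le A_{jj}\le\lambda+\tau$ and $\lambda\|\Gamma\|_F^2\le G$. Thus
$$\sum_jm_j\le G\min\{b,\,1+\tau/\lambda\}.$$

Use (2) with $\Delta=\Pi_ju_1e_j^\top$ and $N=cA^{-1}e_ju_1^\top/(A^{-1})_{jj}$. The triangle inequality and optimization over $c>0$ give $u_1^\top\Pi_jEu_1\le2\sqrt{m_j}\,\|\Pi_ju_1\|_Q$. Summing over $j$ and using (5),
$$\Phi_1-G\le2a_1\sqrt{(\lambda+\tau)\textstyle\sum_jm_j}.$$

If $\tau\ge\lambda$, then $\lambda+\tau\le4G$, so $\Phi_1\le(1+4\sqrt b)G$. Otherwise the right side is at most $4\sqrt{\Phi_1G}$, so $\Phi_1\le18G$. Finally, $\Phi_b\le b\Phi_1$. □

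### 2.4 MATCHING EXAMPLES

**Theorem 4.** *Let $b\ge2$ and $\delta>0$. In each case below there is a pool and an $S\in\mathcal S_2$ that uses every example and has the stated properties.*

*(a) For any given $\lambda$, the examples have unit norm and positive inner products, $S$ is a strict local optimum, and $\max_{\mathcal S_2}G\ge(b-\delta)G(S)$.*

*(b) For some $\lambda>0$, $S$ is a local optimum, and a batch with one example from each of its groups has value at least $(b-\delta)G(S)$.*

*(c) For some $\lambda>0$, $S$ is columnwise optimal, and $\max_{\mathcal S_2}G\ge\big(\tfrac12b(1+\sqrt b)-\delta\big)G(S)$.*

*Proof.* (a) Let the first group consist of $bm$ examples with Gram matrix
$$(1-\varepsilon)\,I_b\otimes\mathbf 1_m\mathbf 1_m^\top+\varepsilon\,\mathbf 1_{bm}\mathbf 1_{bm}^\top.$$
Let each other group be a single unit vector orthogonal to all other examples. Take $s_1$ uniform.

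Only $s_1$ can move locally, and it is the simple top eigenvector of its block. So $S$ is a strict local optimum, with value $\varphi(m+\varepsilon(b-1)m)+(b-1)\varphi(1)$. Using the $b$ clusters as groups gives at least $b\varphi((1-\varepsilon)m)$. The ratio tends to $b$ as $\varepsilon\to0$ and $m\to\infty$.

A sufficiently small perturbation makes all inner products positive. The top generalized eigenvector for the first column stays simple and positive.

(b) We first work at $\lambda=0$. Where $XS$ has full column rank, $G$ extends smoothly to $G_0(S)=\operatorname{tr}(PC)$. Here $C=XX^\top$, and $P$ projects onto the span of $XS$.

Choose $f_1,\dots,f_b$ with Gram matrix $I-\mathbf 1\mathbf 1^\top/b$, and orthonormal vectors $h,e$ orthogonal to them. For small $\varepsilon,\eta>0$, form the groups as follows.

- Group $j$ contains an *anchor* $y_j=\varepsilon(f_j+\eta h)$.
- Groups 1 and 2 contain $(h+\beta e)/\sqrt2$ and $(h-\beta e)/\sqrt2$ respectively, where $\beta=\varepsilon/2$.
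- Group $j$ contains a vector $p_j$ of norm $\alpha<1$, orthogonal to all other examples.

Let $S_0$ select the anchors, and let $W$ be their span. Then $C=C_W\oplus C_\perp$ on $W\oplus W^\perp$. Moreover $C_W\succeq\varepsilon^2I$, and $G_0(S_0)=\operatorname{tr}C_W\le1+b\varepsilon^2$ for small $\eta$. The dual basis of the anchors is $y_j^*=(f_j+h/(b\eta))/\varepsilon$, so
$$q:=\frac{y_j^{*\top}Cy_j^*}{\|y_j^*\|^2}\longrightarrow1\quad\text{as }\eta\to0.$$

Perturb column $j$ by a vector $\delta_j$ supported on the other examples of its group. The new span is the graph of a linear map $W\to W^\perp$, whose first-order part is $L=\sum_j(P_{W^\perp}X\delta_j)y_j^{*\top}$. The graph of a map $L$ has value $\operatorname{tr}\big((I+L^\top L)^{-1}(C_W+L^\top C_\perp L)\big)$. Hence $S_0$ is a critical point, with quadratic term
$$\operatorname{tr}(L^\top C_\perp L)-\operatorname{tr}(LC_WL^\top).\tag{6}$$

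The map $(\delta_j)\mapsto L$ is injective. The row of $L$ along $p_j$ is a multiple of $y_j^*$, and contributes $\alpha^2-q$ times its squared norm. The row along $e$ contributes at most $\beta^2-\varepsilon^2$ times its squared norm. So (6) is negative definite once $q>\alpha^2$.

By uniform convergence near $S_0$, for small $\lambda>0$ there is a local maximizer close to $S_0$ among signed matrices with these groups. To make its weights positive, replace each block $X_{T_j}$ by $X_{T_j}O_j$ and each column by $O_j^\top s_j$. Since $s_j$ is close to a coordinate vector, we can choose orthogonal matrices $O_j$ close to $I$ for which all weights are positive. This leaves $XS$ and $C$ unchanged, and hence preserves local optimality for these groups.

Every nearby member of $\mathcal S_2$ now has the same groups, so we have a local optimum in $\mathcal S_2$. Its value is close to $G_0(S_0)$. Selecting the slightly rotated $p_j$ gives a value close to $b\alpha^2$. Take $\alpha$ near one and $\varepsilon$ small.

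(c) Keep the construction, but replace $p_j$ by $b$ examples $p_{j1},\dots,p_{jb}$. For each $k$, let $p_{1k},\dots,p_{bk}$ have Gram matrix $K'=\alpha^2(I+\mathbf 1\mathbf 1^\top/\sqrt b)$ and be orthogonal to all other examples. Choose $\alpha^2<1/2$, and then $\eta$ so small that $q>\max\{2\alpha^2,\beta^2\}$.

Fix all anchors except the $j$-th. Up to a constant, $G_0$ is the Rayleigh quotient of $C$ at the component of $Xs_j$ orthogonal to the fixed anchors. This component ranges bijectively over the span of $y_j^*,p_{j1},\dots,p_{jb}$, together with $e$ if $j\le2$. These vectors are orthogonal and $C$-orthogonal. Their Rayleigh quotients are $q$, $(K'^2)_{11}/K'_{11}=2\alpha^2$, and $\beta^2$. So the anchor is the simple top generalized eigenvector for its column.

Use coordinates along the vectors $p_{jk}/\alpha$. Then (6) has the form $\alpha^2J_1-J_0$, where $J_0\succ0$ and neither matrix depends on $\alpha$. It is nonsingular for all but finitely many $\alpha$, which we avoid.

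For small $\lambda>0$, the implicit function theorem gives a critical point near $S_0$. By continuity, each of its columns is still the top generalized eigenvector. The rotation in (b) turns it into a columnwise optimal member of $\mathcal S_2$.

Its value is again close to one. Grouping the $p_{jk}$ by $k$, with uniform weights, gives a value close to $b\alpha^2(1+\sqrt b)$. Take $\alpha^2$ near $1/2$. □

**Remark 2:** The choice of validation set matters. For a general validation matrix $V$, the argument in (b) applies with $C=VV^\top$. Take $b=2$, groups $\{e_1,(e_3+\varepsilon e_4)/2\}$ and $\{e_2,(-e_3+\varepsilon e_4)/2\}$, and $C=\operatorname{diag}(2\varepsilon^2,2\varepsilon^2,0,1)$. At the anchors $e_1,e_2$, (6) is negative definite and the value is $4\varepsilon^2$. The other two examples have value one, so no bound in terms of $b$ is possible.

**Remark 3:** The ratio of the remaining errors $f$ cannot be bounded in terms of $b$ either. In (a), let $\varepsilon\to0$. Then $\lambda f$ is at least about $(b-1)m$ at the local optimum, but stays bounded in $m$ at the global one.

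## 3 BATCH SELECTION BASED ON THE RELAXATION

We now consider the steps before and after the local search.

### 3.1 INITIALIZATION

A spectral starting point improves on the worst local optimum by a logarithmic factor, and needs no assumption on signs.

**Algorithm 1** Spectral Initialization

1. Form $Y=[\sqrt{\varphi(\kappa_1)}u_1,\dots,\sqrt{\varphi(\kappa_b)}u_b]\,O$, where $O$ is a uniformly random orthogonal matrix.
2. In each row, keep the largest entry if it is positive, and set all other entries to zero.
3. Fill each empty column with an unused example, or by splitting an existing column.
4. Normalize the columns.

**Theorem 5.** *The output satisfies $\mathbb E\,G(S)\ge(c_b/b)\Phi_b$, where $c_b=\mathbb E\max_{j\le b}(\xi_j)_+^2=(2+o(1))\ln b$ for independent standard Gaussians $\xi_j$.*

*Proof.* We first show that $G(S)\ge\operatorname{tr}(S^\top\varphi(K)S)$ whenever $S^\top S=I$. Complete $S$ to an orthonormal basis. In that basis, let $U$ be the lower left block of $Q$, and let $\Omega\succeq\lambda I$ be the Schur complement of $A$. Since $\varphi(K)=Q-2\lambda I+\lambda^2Q^{-1}$, block inversion gives
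$$G(S)-\operatorname{tr}(S^\top\varphi(K)S)=\operatorname{tr}(A^{-1}U^\top U)-\lambda^2\operatorname{tr}(A^{-1}U^\top\Omega^{-1}UA^{-1}).$$
This is nonnegative because $A\succeq\lambda I$.

Step 3 only enlarges the span, so we may apply this inequality to the normalized nonempty columns from Step 2. As $\varphi(K)\succeq YY^\top$, the value is at least the sum of squares of the retained entries. Each row of $Y$ has a uniform direction, so in expectation it retains a fraction $c_b/b$ of its squared norm. Finally, $\|Y\|_F^2=\Phi_b$. □

### 3.2 DISCRETIZATION

A relaxed column combines a whole group, whereas a label query concerns one example. The next theorem measures the difference.

**Theorem 6.** *For $n\ge2$ and every $\lambda>0$, the supremum of $\max_{\mathcal S_2}G/\max_{\mathcal S_1}G$ over nonzero pools lies between $\lfloor n/b\rfloor$ and $n/b+2$.*

*Proof.* For the upper bound, select examples greedily. Given the current selection $S$, adding a new example $i$ increases $G$ by $\|Re_i\|^2/(\lambda+R_{ii})$. Since $RS=\lambda\Gamma^\top$, we have $\|RS\|_F^2\le\lambda G$. The best increase is therefore at least
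$$\frac{\operatorname{tr}R^2-\lambda G}{n\lambda+\operatorname{tr}R}\ge\frac{\operatorname{tr}\varphi(R)-G}{n}\ge\frac{\Phi_n-2G}{n}.$$
The first step is Chebyshev's sum inequality for the increasing functions $\varphi(t)$ and $\lambda+t$. The second uses $R\preceq K$, $\operatorname{tr}(K-R)=G$, and the Lipschitz property of $\varphi$. After $b$ steps,
$$G\ge\tfrac12\big(1-(1-2/n)^b\big)\Phi_n\ge\frac{b}{n+2b}\Phi_b.$$

For the lower bound, put $m=\lfloor n/b\rfloor$. Take $m$ copies of each of $\varepsilon e_1,\dots,\varepsilon e_b$, and pad with zeros. The relaxed optimum is $b\varphi(m\varepsilon^2)$, while every batch has value at most $bm\varepsilon^4/\lambda$. Let $\varepsilon\to0$. □

**Remark 4:** This loss also affects the batch actually returned. Take the last pool without padding, and add $b$ new orthogonal examples of squared norm slightly below $m\varepsilon^2$, so that $n=b(m+1)$. Every global optimum spans the top eigenspace of $K$ and leaves the new examples unused. Any batch chosen from its support is worse than the batch of new examples by a factor approaching $n/b-1$.

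## 4 RELATED WORK

The first related line is experimental design. Yu, Bi and Tresp [16] introduced the transductive criterion, its maximization form, and a greedy algorithm for it. The relaxation studied here was used in [9] and [8]. Guarantees for greedy design [4] and greedy column selection [1] involve spectral parameters of the data. Exchange methods have been analyzed for budgets of at least the dimension, and can have arbitrarily bad local optima [13, 11]. Li [12] studies the gaps of convex relaxations of regularized A-optimal design. These results concern different feasible sets or neighborhoods from ours.

The second line is optimization with nonnegative orthogonal columns. Jiang et al. [10] give optimality conditions and an exact penalty method. Asteris, Papailiopoulos and Dimakis [2] approximate nonnegative PCA by exploring a principal subspace and assigning each row to its best column. Algorithm 1 combines that assignment step with random rounding in the style of Frieze and Jerrum [5].

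The third line is distributed estimation. For fixed groups, $G$ is the reduction in mean squared error when a vector with covariance $K$ is estimated from one noisy linear measurement per group. This is the setting of the distributed Karhunen–Loève transform, for which alternating algorithms were given in [6, 15]. Theorems 1 and 4(b) show that the worst-case gap is $(1+o(1))b$ there too. We know of no earlier guarantee for its local optima that is independent of the covariance.

Finally, Baldi and Hornik [3] proved that unconstrained linear compression has no spurious local minima. Theorem 4(b) shows how far this can fail under group constraints. The idea of averaging a second-order condition over Gaussian directions to obtain an approximation guarantee appears in Mei et al. [14], for low-rank semidefinite programs. What is specific to Lemma 1 is the correlation through $\Gamma$. It keeps the cost of perturbing the reconstruction proportional to $G$, however much cancellation that reconstruction uses.

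## 5 CONCLUSIONS AND FUTURE WORK

With the pool as validation set, the relaxation of [8] has worst-case gap $(1+o(1))b$ at sign-stable local optima and $\Theta(b^{3/2})$ at columnwise optima. Its integrality gap is $n/b+O(1)$. For pools much larger than $b^2$, the worst-case loss from discretization therefore exceeds the loss from stopping at a sign-stable local optimum.

We do not know whether the lower-order terms in Theorem 1, or the dependence on $n/\lambda$ in Theorem 2, are necessary. Our results describe optima of the relaxed problem. They do not establish convergence of the particular projected gradient iteration in [8].
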